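# Tail Depth and the Price of Axes Alignment: Matching Exponents for Normalized Gaussian Splatting with Bounded Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized Gaussian splatting (NGS) represents a field as a ratio of two Gaussian sums. The PINGS-X method for 4D flow MRI makes the covariances diagonal and drops influences below a fixed threshold. We determine what diagonal covariances cost when the tails of the Gaussians are limited. Consider β-Hölder fields that depend on $r$ linear forms involving $s$ coordinates. Suppose that every point receives influence at least $e^{-T}$ from one of $N$ Gaussians, where $T\ge1$, and that the stored values are polynomially bounded in $N$. Up to logarithmic factors, the best worst-case error with diagonal covariances is

$$\max\{N^{-\beta/r},\ (N\,T^{(s-r)/2})^{-\beta/s}\}$$

in every $L^p$ norm, $1\le p\le\infty$. With full covariances it is $N^{-\beta/r}$. At fixed $T$, alignment therefore loses the entire polynomial benefit of oblique low-dimensional structure, and it regains that benefit at $T\approx N^{2/r}$. For a family of exact Navier–Stokes shear flows with viscosity $\nu$, at fixed $T$ and accuracy and with polynomially bounded values, the worst-case counts are $\nu^{-2}$ and $\nu^{-1/2}$, again up to logarithms.

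## Introduction

PINGS-X (Jo et al. 2025) fits a spatiotemporal velocity field with a normalized sum of Gaussians. To avoid optimizing 4D rotations, it aligns every Gaussian with the coordinate axes. Its authors support this choice with a corollary that carries their convergence bound over to diagonal covariances, and with an ablation on planar flows.

That bound treats all directions alike. A shear layer or a straight vessel, however, varies in only a few directions, and these are usually oblique. A rotated Gaussian can stretch along the remaining directions. An aligned one cannot, but normalization gives it another option: a factor shared by all Gaussians cancels from the ratio, however small that factor is. Whether this helps depends on how far into the tails one may go. PINGS-X ignores influences below $10^{-4}$, a setting it presents only as a way to save computation.

This leads to our question: *how many axes-aligned Gaussians does an oblique field require, given the depth to which their tails are used?* Our contributions are as follows.

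- **A rate with matching exponents.** For Hölder fields of a few linear forms, and polynomially bounded values, we find the optimal worst-case error at every depth $T\ge1$, up to logarithms.
- **A construction that replaces rotation by tails.** It uses a single diagonal covariance and values bounded by a constant.
- **A lower bound for all centers and widths.** It allows arbitrary aspect ratios, any amount of overlap, and signed values. It therefore applies to every training procedure that respects the limits on depth and values.

We also show that the limit on values cannot be removed.

## Related work

**Approximation by Gaussians.** Erb, Hangelbroek and Ron (2019) match curvelet rates with rotated Gaussians in the plane. Daniels and Rigollet (2025) prove quantitative universality for splat models. Kim et al. (2026) give a lower bound at surfaces in 3D, assuming bounded amplitudes and aspect ratios. These results concern unnormalized sums. He et al. (2026) give approximation upper bounds for normalized Gaussian gates on a fixed grid.

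**Oblique structure in regression.** Conn and Li (2017) show that the Nadaraya–Watson estimator with a full bandwidth matrix adapts to Lipschitz multi-index models. The closest lower bound we know is due to O'Reilly (2024), who proves that axis-aligned Mondrian trees are suboptimal for ridge functions. That result concerns one randomized estimator, whereas ours concerns the best choice of all parameters.

**Techniques that we borrow.** Counting sign patterns is a standard route to approximation lower bounds (Warren 1968; Maiorov 1999). Bartlett and Williamson (1996) apply it to exponential units on integer inputs. Reshaping a sequence into a tensor by its digits is familiar from quantized tensor formats (Khoromskij 2011). Our construction uses Gaussian quasi-interpolation (Maz'ya and Schmidt 2007) and twicing (Tukey 1977). Proposition 1 emulates polynomials by clustered units, in the spirit of Mhaskar (1996).

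**Summary and positioning.** A direct parameter count gives only $N^{-\beta/r}$ and cannot distinguish diagonal from full covariances. To our knowledge, both the polynomial separation for NGS and its dependence on tail depth are new.

## Preliminaries

### Normalized splatting and tail depth

Let $\Omega=[0,1]^q$. A *system* consists of centers $\mu_i\in\mathbb R^q$, covariances $\Sigma_i\succ0$ and values $v_i\in\mathbb R$, for $i\le N$. It predicts

$$\hat v(x)=\frac{\sum_i v_iz_i(x)}{\sum_i z_i(x)},\qquad z_i(x)=\exp\!\big(-\tfrac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)\big).\tag{1}$$

The system is *axes-aligned* if every $\Sigma_i$ is diagonal. A point $x$ is *$T$-covered* if $\max_i z_i(x)\ge e^{-T}$. The system has *depth at most $T$* if every point of $\Omega$ is $T$-covered.

If influences below $\tau$ are discarded, the ratio is defined exactly at the $\log(1/\tau)$-covered points. The PINGS-X threshold corresponds to $T\approx9.2$. We study the smooth prediction (1), which the truncated one is meant to reproduce.

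### Fields with few directions of variation

Fix $\beta>0$ and a matrix $P\in\mathbb R^{r\times q}$ with orthonormal rows and exactly $s$ nonzero columns, so that $1\le r\le s\le q$. Our targets are the fields $x\mapsto f(Px)$ with $f\in C^\beta(\mathbb R^r)$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the top-order ones. Define

$$E^{\rm ax}(N,T,B)=\sup_{\|f\|_{C^\beta}\le1}\ \inf\ \|\hat v-f(P\,\cdot)\|_{L^p(\Omega)}.$$

The infimum runs over axes-aligned systems with at most $N$ Gaussians, depth at most $T$, and $|v_i|\le B$. Define $E^{\rm rot}$ in the same way with arbitrary covariances.

Constants $C$ depend only on $P$ and $\beta$. We write

$$g_T(h)=\max\{h^{-r},\ h^{-s}T^{-(s-r)/2}\},\qquad g_\infty(h)=h^{-r}.$$

## Main results

### The convergence rate at a given depth

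**Theorem 1.** *Let $N\ge3$, $T\ge1$, $B\ge2^{\lceil\beta\rceil}$ and $1\le p\le\infty$. Put*

$$\rho=\max\{N^{-\beta/r},\ (N\,T^{(s-r)/2})^{-\beta/s}\}.$$

*Then*

$$\frac{\rho}{C\log^C(NB)}\ \le\ E^{\rm ax}(N,T,B)\ \le\ C\rho\,\log^C N.$$

*The same bounds hold for $E^{\rm rot}(N,T,B)$ with $\rho=N^{-\beta/r}$.*

All proofs are in the supplementary material (A).

**Remark.** Let $B$ be polynomial in $N$, and ignore logarithms. If $r=s$, alignment is free. This includes general smooth fields, the setting of Corollary 1 of Jo et al. If $r<s$ and $T$ is fixed, the rate is $N^{-\beta/s}$, the same as for an arbitrary Hölder function of $s$ coordinates. The gap closes at $T=N^{2/r}$, whatever the values of $s$ and $\beta$.

### Replacing rotation by normalization

**Motivation.** A rotated Gaussian resolves features of size $h$ while extending across the whole domain in the directions where the field is constant. We want the same effect from Gaussians of width $h$ in all $s$ coordinates.

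**Our solution.** We place the centers on parallel $r$-dimensional sheets and repeat the same values on each sheet. The dependence on the transverse directions then cancels exactly from (1). A sheet covers points up to distance about $h\sqrt T$, which determines how many sheets are needed.

**Theorem 2.** *Let $f\in C^\beta(\mathbb R^r)$, $0<h\le1/3$ and $T\ge1$. There is an axes-aligned system with at most $C\log^{r/2}(1/h)\,g_T(h)$ Gaussians and $|v_i|\le2^{\lceil\beta\rceil}\|f\|_\infty$, such that every $x$ with $|x|\le\sqrt q$ is $T$-covered and satisfies*

$$|\hat v(x)-f(Px)|\le Ch^\beta\|f\|_{C^\beta}.$$

*With full covariances, the same holds with $T=1$ and with $h^{-r}$ in place of $g_T(h)$.*

### Elongated Gaussians cannot do better

**Motivation.** A volume argument handles Gaussians that are narrow in every coordinate. The difficulty lies with the others. Polynomially many needles and plates can overlap at one point, with steep tails and signed values, and they might combine to form oblique features.

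**Our solution.** We use three observations.

1. Along a typical short segment in direction $k$, *all* the Gaussians that are wide in coordinate $k$ sum to nearly one exponential times a low-degree polynomial.
2. On a small product grid, these Gaussians therefore have far fewer effective parameters than there are points.
3. If the grid spacings grow like place values in a number system, an oblique field can take arbitrary signs on the grid.

The narrow Gaussians must then supply most of those signs, and they must do so separately in each region of diameter about $h\sqrt T$.

For signs $\xi\in\{\pm1\}^{\mathbb Z^r}$, let $S_\xi(x)=\xi_{\lfloor Px/h\rfloor}$, with the floor taken coordinatewise.

**Theorem 3.** *Let $0<h\le1/3$, $1\le T\le\infty$, $B\ge1$ and $\Lambda=\log(B/h)$. There are signs $\xi$ such that every axes-aligned system with $|v_i|\le B$ and*

$$N\le(C\Lambda)^{-C}g_T(h)\tag{2}$$

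*satisfies*

$$\operatorname{vol}\{x\in\Omega:\ x\text{ is }T\text{-covered and }S_\xi(x)\hat v(x)\ge\tfrac12\}\le0.8.$$

*This remains true if each $z_i$ is multiplied by an amplitude in $(0,1]$. For $T=\infty$, it holds for arbitrary covariances and values.*

**Remark.** The failure occurs on at least a fifth of the domain. Leaving a small set uncovered does not avoid it.

## Consequences and discussions

### Exact Navier–Stokes flows

Take $q=4$, with coordinates $(x,t)$. Fix orthogonal unit vectors $\mathbf n,\mathbf e\in\mathbb R^3$, with no entry of $\mathbf n$ equal to zero. Let $\mathcal U_\nu$ be the family of flows

$$u(x,t)=\mathbf n+\mathbf e\,F(\mathbf n\cdot x-t,\ t),$$

where $F(\zeta,t)$ is the bounded solution of $F_t=\nu F_{\zeta\zeta}$ with initial profile $F_0$, and $|F_0|\le1$, $|F_0''|\le10^{-4}/\nu$. Each of these flows solves the incompressible Navier–Stokes equations with viscosity $\nu$ and constant pressure.

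**Corollary 1.** *Let $\nu$ be sufficiently small and $T\ge1$. Consider systems of depth at most $T$ whose values are vectors of norm at most $1/\nu$. Up to powers of $\log(1/\nu)$, the worst-case number of Gaussians needed to approximate a flow in $\mathcal U_\nu$ within $10^{-3}$ in $L^p(\Omega)$, $1\le p\le\infty$, is as follows.*

| Covariances | Number of Gaussians |
|---|---|
| Diagonal | $\max\{\nu^{-2}T^{-3/2},\ \nu^{-1/2}\}$ |
| Full in space, no space–time coupling | $\max\{\nu^{-1}T^{-1/2},\ \nu^{-1/2}\}$ |
| Full | $\nu^{-1/2}$ |

At fixed depth, alignment raises the count to its fourth power. For a steady planar shear flow, which has $r=1$ and $s=2$, Theorem 1 gives only a square. A planar ablation therefore does not measure the worst-case cost in 4D.

### Ablation of the hypotheses

**Depth.** Theorem 2 shows that deep tails remove the loss. Dropping only the terms with $z_i(x)<\tau\max_jz_j(x)$ changes (1) by at most $2NB\tau$ and places no limit on depth. A relative threshold thus preserves the deep constructions that an absolute threshold excludes.

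**Values.** Large cancellations also remove the loss.

**Proposition 1.** *If the values are unrestricted, axes-aligned systems of depth at most $1$ attain uniform error $CN^{-\beta/r}$ for every $\|f\|_{C^\beta}\le1$.*

When $s>r$, Theorem 1 shows that any scheme achieving this must use values as large as $\exp(N^c)$ on some targets, for a constant $c>0$ and all large $N$.

## Conclusion

For Hölder fields of a few linear forms, we found the worst-case exponent of axes-aligned NGS with polynomially bounded values at every tail depth. Normalization can substitute for rotation, but only by using influences that become extremely small as $N$ grows. The influence threshold therefore affects the attainable rate as well as the running time.

---

# Supplementary Material

## A. Proofs of main theoretical results

### A.1 Proof of Theorem 2

We may assume $\|f\|_{C^\beta}=1$.

**The values.** Let $\phi_w$ be the density of $\mathcal N(0,w^2I_r)$. Let $G$ denote convolution with $\phi_{\sqrt2h}$, and let $k=\lceil\beta\rceil$. Put

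$$c_0=\sum_{j<k}(I-G)^jf,\qquad c=\phi_h*c_0.$$

Both functions are bounded by $2^k\|f\|_\infty$, and $Gc_0=f-(I-G)^kf$.

The function $(I-G)^kf$ is the expectation of a $k$-fold difference of $f$ with independent increments $Y_j\sim\mathcal N(0,2h^2I_r)$. That difference is at most $C|Y_1|\cdots|Y_{k-1}||Y_k|^{\beta-k+1}$ in absolute value. Hence $Gc_0=f+O(h^\beta)$.

**One sheet.** Let $a=h/\sqrt{(\beta+r)\log(1/h)}$. For $w\ge h/\sqrt2$, Poisson summation gives, uniformly in $y$,

$$a^r\sum_{\gamma\in a\mathbb Z^r}\phi_w(y-\gamma)=1+O(e^{-\pi^2h^2/a^2})=1+O(h^\beta).\tag{3}$$

We also have

$$\phi_h(y-\gamma)\phi_h(\gamma-u)=\phi_{\sqrt2h}(y-u)\,\phi_{h/\sqrt2}\big(\gamma-\tfrac{y+u}2\big).$$

Multiply by $c_0(u)$, sum over $\gamma$, integrate in $u$, and use (3). This gives

$$a^r\sum_\gamma c(\gamma)\phi_h(y-\gamma)=f(y)+O(h^\beta).$$

Keep only the set $\Gamma$ of lattice points with $|\gamma|\le\sqrt q+1$. For $|y|\le\sqrt q$, each omitted term has $\phi_h(y-\gamma)\le Ce^{-1/(4h^2)}\phi_{\sqrt2h}(y-\gamma)$. By (3), the omitted terms contribute $O(h^\beta)$ in total. Therefore

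$$\frac{\sum_{\gamma\in\Gamma}c(\gamma)\phi_h(y-\gamma)}{\sum_{\gamma\in\Gamma}\phi_h(y-\gamma)}=f(y)+O(h^\beta)\qquad(|y|\le\sqrt q).\tag{4}$$

If $h$ is bounded away from zero, (4) is immediate because both sides are bounded. Also $|\Gamma|\le Ch^{-r}\log^{r/2}(1/h)$.

**Parallel sheets.** Write $x=(x',x'')$, where $x'$ collects the $s$ coordinates used by $P$. Complete $y=Px$ to orthonormal coordinates $(y,w)$ on the $x'$-space. Choose an $h\sqrt T$-net $\Gamma'$ of $\{|w|\le\sqrt q\}$ with at most $C\max\{1,(h\sqrt T)^{-(s-r)}\}$ points.

For each $(\gamma,\gamma')\in\Gamma\times\Gamma'$, take a Gaussian with value $c(\gamma)$ and influence

$$\exp\Big(-\frac{|y-\gamma|^2}{2h^2}-\frac{|w-\gamma'|^2}{2h^2}-\frac{|x''|^2}{4q}\Big).$$

In the original coordinates its covariance is $\operatorname{diag}(h^2I_s,\,2qI_{q-s})$. The factors in $w$ and $x''$ cancel from (1), leaving (4). For $|x|\le\sqrt q$ and the nearest $\gamma,\gamma'$, the three terms in the exponent have sizes at most $1/4$, $T/2$ and $1/4$. So $x$ is $T$-covered.

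With full covariances, use the centers $P^\top\gamma$ and the covariance $h^2P^\top P+2q(I-P^\top P)$. The prediction is again (4), and the depth is at most $1/2$. ∎

### A.2 Wide Gaussians along a line

**Lemma 1.** *Let $z_i(t)=\alpha_ie^{-(t-\mu_i)^2/(2\sigma_i^2)}$, with $0<\alpha_i\le1$ and $\sigma_i\ge\sigma$, and let $|v_i|\le B$, for at most $N$ indices $i$. Suppose $\sigma\sqrt{2T}\le1$ and $3\ell\le\sigma$. Put $Z=\max\{e^{-T},\max_iz_i\}$.*

*For all $t\in[0,1]$ outside a set of measure at most $27\ell^2/\sigma^2$, and every $m\ge1$, there are $\omega\in\mathbb R$ and a real polynomial $\pi$ of degree less than $m$ such that*

$$\Big|\sum_iv_iz_i(t+u)-e^{\omega u}\pi(u)\Big|\le20NB\,3^{-m}Z(t+u)\qquad(0\le u\le\ell).$$

*Proof.* Let $Q_i=\log z_i$ and $M=\log Z$. Wherever $Q_i\ge-T$, we have $|Q_i'|\le\sqrt{2T}/\sigma\le\sigma^{-2}$. So $M$ is $\sigma^{-2}$-Lipschitz. Also $M(t)+t^2/(2\sigma^2)$ is convex, being a maximum of convex functions. With $R=3\ell$, it follows that

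$$\delta(t):=M(t+R)+M(t-R)-2M(t)+R^2/\sigma^2\ge0.$$

The integral of the second difference telescopes:

$$\int_0^1\delta=\int_0^R\big[M(1+u)-M(1+u-R)-M(u)+M(u-R)\big]\,du+\frac{R^2}{\sigma^2}\le\frac{3R^2}{\sigma^2}.$$

By Markov's inequality, $\delta\le1$ outside a set of measure at most $27\ell^2/\sigma^2$.

Fix $t$ with $\delta(t)\le1$. Let $\omega$ be a subgradient at $0$ of $u\mapsto M(t+u)+u^2/(2\sigma^2)$. The function

$$M(t+u)-M(t)-\omega u+u^2/(2\sigma^2)$$

is convex and nonnegative, and its values at $\pm R$ sum to $\delta(t)$. It is therefore at most $1$ on $[-R,R]$. Since $R\le\sigma$,

$$-\tfrac12\le M(t+u)-M(t)-\omega u\le1\qquad(|u|\le R).\tag{5}$$

Write

$$F_i(u):=Q_i(t+u)-M(t)-\omega u=\gamma_i+\lambda_iu-u^2/(2\sigma_i^2).$$

By (5), $F_i(\pm R)\le1$, so $\gamma_i+|\lambda_i|R\le3/2$. Hence $\operatorname{Re}F_i\le2$ on the *complex* disc $|u|\le R$.

The entire function $\sum_iv_ie^{F_i}$ is thus bounded by $e^2NB$ on that disc. By Cauchy's estimates, its Taylor polynomial of degree $m-1$ approximates it within $\frac32e^2NB\,3^{-m}$ on $|u|\le R/3$. Multiply by $e^{M(t)+\omega u}$, which is at most $e^{1/2}Z(t+u)$ by (5). The claim follows because $\frac32e^{5/2}<20$. ∎

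### A.3 Proof of Theorem 3

We use the following theorem of Warren (1968), in the form allowing zero signs due to Pollack and Roy (1993).

> If $M\ge w$, then $M$ real polynomials of degree at most $\Delta$ in $w$ variables take at most $(8e\Delta M/w)^w$ sign vectors in $\{-1,0,1\}^M$.

Fixing the $q-s$ unused coordinates leaves $S_\xi$ unchanged and turns each Gaussian into a Gaussian in $s$ variables with amplitude at most $1$. By Fubini's theorem, we may assume $q=s$ and allow such amplitudes. Order the coordinates so that the first $r$ columns of $P$ are independent. Write $A=\sum_iv_iz_i$ and $D=\sum_iz_i$.

**Step 1: parameters.** Choose $\alpha>0$ such that every column of $P$ has sup norm at least $\alpha$, and $\|Pu\|_\infty\ge\alpha\|u\|_\infty$ for $u\in\mathbb R^r\times\{0\}$. Let $K=\lceil4/\alpha\rceil$. With a constant $C_1\ge100$ to be fixed in Step 3, set

$$m=\lceil(2s+3)\Lambda\rceil,\qquad n=\lceil C_1\Lambda^2\rceil,\qquad d_k=(Kn)^k,\qquad \ell=hd_{s+1},$$

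$$\sigma=60s\ell,\qquad L=\sigma\sqrt{2(T+m)},\qquad \eta=\frac1{100s},\qquad W=\min\{L,\eta\}.$$

Note that $\Lambda>1$ and $g_T(h)\le h^{-s}$. If $\ell>\eta$, then $h^{-s}<(d_{s+1}/\eta)^s$, and no $N\ge1$ satisfies (2) once $C$ is large. So assume $\ell\le\eta$. Then $n\le1/h$, and $J=\lfloor W/\ell\rfloor$ is at least $1$ and at least $W/(2\ell)$.

Since (2) gives $NB\le h^{-s}B\le e^{s\Lambda}$, we have

$$(1+20s)NBe^{-m}\le(1+20s)e^{-s-3}<\tfrac12.\tag{6}$$

**Step 2: a test set with independent signs.** Define

$$Y=\{(j_1d_1,\dots,j_sd_s):0\le j_k<n\},\qquad U=d_{s+1}\{0,\dots,J-1\}^r\times\{0\}^{s-r},$$

and let $X=h(U+Y)\subset[0,W]^s$.

Take two distinct pairs in $U\times Y$. Let $k=s+1$ if their $U$-parts differ. Otherwise let $k$ be the largest index at which their digits $j_k$ differ. The entries of $P$ are at most $1$ in absolute value, so the images of the two sums under $P$ differ in sup norm by at least

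$$\alpha d_k-n\sum_{1\le l<k}d_l\ \ge\ (\alpha-2/K)d_k\ \ge\ 1.$$

Thus $|X|=J^rn^s$, and for every $x$ the points of $x+X$ have distinct indices $\lfloor P\,\cdot/h\rfloor$. If $\xi$ is uniformly random, the values of $S_\xi$ on $x+X$ are independent uniform signs.

For each direction $k$, the translates of $hY$ split $X$ into $|X|/n$ *grid lines*. Each has $n$ equally spaced points and length at most $\ell$.

**Step 3: choosing the signs.** Let $\mathcal P$ be the family of functions $\Pi=\Pi_0+\Pi_1+\dots+\Pi_s$ on $X$ of the following form.

- At the point $hy\in X$, the function $\Pi_0$ is a sum of $|X|/n$ terms $c\prod_k\theta_k^{y_k}\prod_{k\le l}\theta_{kl}^{y_ky_l}$, each with its own real parameters.
- For $k\ge1$, on each grid line in direction $k$, the function $\Pi_k$ equals $\theta^j\pi(j)$ at the $j$-th point, $0\le j<n$. Here $\deg\pi<m$, and each line has its own $\theta$ and $\pi$.

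This family depends on neither $x$ nor the system. After adding unused parameters, it has $w=\kappa|X|/n$ parameters, where $\kappa=(s+1)^2+s(m+1)$. The $y_k$ are integers in $[0,1/h]$, so each value of $\Pi$ is a polynomial in the parameters of degree at most $(s+1)^2h^{-2}$.

Take $C_1$ large enough that $\kappa\le n$. By Warren's theorem, the logarithm of the number of sign vectors of $\mathcal P$ is at most

$$\frac{\kappa|X|}n\log\big(8e(s+1)^2h^{-3}\big)\le C_s\frac{\Lambda^2}n|X|,$$

where $C_s$ depends only on $s$. Take $C_1\ge100C_s$, so that this is at most $|X|/100$.

Call $x$ *exceptional* if some $\Pi\in\mathcal P$ satisfies $S_\xi(x+b)\Pi(b)>0$ for at least three quarters of the points $b\in X$. By Hoeffding's inequality and a union bound, a fixed $x$ is exceptional with probability at most

$$e^{|X|/100-|X|/8}<0.01.$$

From now on, let $x$ be uniform on $[0,1-W]^s$, a cube of volume at least $0.99$. By Fubini's theorem, we can fix $\xi$ so that $x$ is exceptional with probability at most $0.01$. This choice is made before the system is given.

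**Step 4: narrow Gaussians.** Take any system as in the theorem. We divide its Gaussians into classes.

- If $L>\eta$, put every Gaussian in a class $I_0$, and call all of them *near* $x$.
- If $L\le\eta$, put a Gaussian in $I_k$ when $k$ is the first coordinate in which its standard deviation is at least $\sigma$. Put the rest in $I_0$. Call a member of $I_0$ *near* $x$ if the cube of half-side $L$ around its center meets $x+[0,W]^s$.

A member of $I_0$ that is not near has $z_i\le e^{-T-m}$ on $x+X$.

In the first case, each Gaussian is near with probability $1=(W/\eta)^s$. In the second, each member of $I_0$ is near with probability at most $(3W)^s/0.99\le(W/\eta)^s$.

Up to factors $(C\Lambda)^C$, we have $\ell\lesssim h$ and $W\lesssim\min\{1,h\sqrt T\}$. Hence

$$\frac{|X|}{nW^s}\ge(2\ell)^{-r}W^{r-s}\ge(C\Lambda)^{-C}g_T(h).$$

So (2), with a larger $C$, implies $N(W/\eta)^s\le|X|/(100n)$. By Markov's inequality, at most $|X|/n$ Gaussians are near $x$, except with probability $0.01$. When this holds, their contribution to $A$ on $x+X$ has exactly the form $\Pi_0$.

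**Step 5: wide Gaussians.** Suppose $L\le\eta$, so that $\sigma\sqrt{2T}\le1$. Restrict the class $I_k$ to any full line in direction $k$. The restrictions satisfy the hypotheses of Lemma 1.

Call a grid line of $x+X$ in direction $k$ *regular* if the conclusion of Lemma 1 holds at its first point. Given the other coordinates, the $k$-th coordinate of that point is uniform on a subinterval of $[0,1]$ of length at least $0.99$. So the line is irregular with probability at most

$$\frac{27\ell^2}{0.99\,\sigma^2}\le\frac{0.01}s.$$

The expected fraction of points of $x+X$ that lie on some irregular line is therefore at most $0.01$.

Define $\Pi_k$ by Lemma 1 on regular lines, and as zero on the others. If $L>\eta$, set $\Pi_k=0$ for all $k\ge1$ and call every line regular.

**Step 6: conclusion.** Let $\mathcal G$ be the set in the theorem. Suppose that $x$ is not exceptional and that at most $|X|/n$ Gaussians are near it. Steps 4 and 5 then define a function $\Pi\in\mathcal P$.

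Consider a point $x+b\in\mathcal G$ whose $s$ grid lines are all regular. It is covered, so $e^{-T}\le D$ there. The function $Z$ of Lemma 1 is then also at most $D$ there, for each class. By (6),

$$|A(x+b)-\Pi(b)|\le(1+20s)NBe^{-m}D(x+b)<\tfrac12D(x+b).$$

Since $S_\xi A\ge D/2$ on $\mathcal G$, we get $S_\xi(x+b)\Pi(b)>0$. As $x$ is not exceptional, such points make up less than three quarters of $x+X$.

Adding the three losses of $0.01$ from Steps 3–5, the expected fraction of $x+X$ in $\mathcal G$ is at most $0.78$. Each $x+b$ is uniform on a subcube of $\Omega$ of volume at least $0.99$. Hence $\operatorname{vol}\mathcal G\le0.79$.

If $T=\infty$, then $L>\eta$ and $A=\Pi_0$ exactly. The form of $\Pi_0$ allows cross terms and arbitrary coefficients, which proves the last assertion. ∎

### A.4 Proof of Theorem 1

Let $h_0=\rho^{1/\beta}$. Then $g_T(h_0)=N$ and $1/N\le h_0\le1$. For $\lambda\ge1$,

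$$g_T(\lambda h_0)\le N/\lambda,\qquad g_T(h_0/\lambda)\ge\lambda N.$$

**Upper bound.** Apply Theorem 2 with $h=\lambda h_0$ and $\lambda=C\log^{r/2}N$. It uses at most $N$ Gaussians and has uniform error at most $C\lambda^\beta\rho$. If $h>1/3$, use instead one Gaussian with center $0$, covariance $qI$ and value $0$. Its error is at most $1\le(3h)^\beta$.

**Lower bound.** Fix $\chi\in C_c^\infty((0,1)^r)$ with $0\le\chi\le1$ and $\chi=1$ on $[\eta',1-\eta']^r$. Put

$$f_\xi(y)=\sum_{j\in\mathbb Z^r}\xi_j\,\chi(y/h-j).$$

Then $\|f_\xi\|_{C^\beta}\le C_2h^{-\beta}$ for a constant $C_2\ge1$.

Every row of $P$ is nonzero. So the set of $x\in\Omega$ for which a coordinate of $Px/h$ is within $\eta'$ of an integer has volume $O(\eta')$, uniformly in $h\le1$. Fix $\eta'$ so that this volume is at most $0.1$. Outside that set, $f_\xi(Px)=S_\xi(x)$. If a system has depth at most $T$ and satisfies the conclusion of Theorem 3, its error exceeds $1/2$ on a set of volume at least $0.1$. Thus

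$$\|\hat v-f_\xi(P\,\cdot)\|_{L^1(\Omega)}\ge\tfrac1{20}.\tag{7}$$

Take $h=h_0/\lambda$ with $\lambda\ge3$, and let $\varepsilon=h^\beta/C_2$. Apply Theorem 3 with value bound $B/\varepsilon$. Its parameter satisfies $\Lambda\le C(\log(NB)+\log\lambda)$. We may therefore choose $\lambda$ to be a large constant times a fixed power of $\log(NB)$, in such a way that (2) holds.

The target $\varepsilon f_\xi$ has norm at most $1$. Dividing the values of any admissible system by $\varepsilon$ and applying (7) gives

$$E^{\rm ax}\ge\frac{\varepsilon}{20}=\frac{\rho\,\lambda^{-\beta}}{20C_2}.$$

For $E^{\rm rot}$, repeat both arguments with $g_\infty$, using the last assertions of Theorems 2 and 3. ∎

### A.5 Proof of Corollary 1

Since $u\cdot\mathbf n=1$ and $\mathbf e\perp\mathbf n$, we have $\nabla\cdot u=0$ and

$$\partial_tu+(u\cdot\nabla)u=\mathbf eF_t=\nu\Delta u.$$

So $u$ is an exact solution. For $t\le1$, we also have $|F(\zeta,t)-F_0(\zeta)|\le\nu\|F_0''\|_\infty\le10^{-4}$.

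It therefore suffices to study $F_0(\mathbf n\cdot x-t)$. This field has $r=1$ and $s=4$. In an orthonormal spatial frame whose first vector is $\mathbf n$, it has $s=2$.

**Upper bounds.** The bounds on $F_0$ and $F_0''$ imply $|F_0'|\le C\nu^{-1/2}$. Apply Theorem 2 with $\beta=1$ and $h=c\sqrt\nu$, where $c$ is small enough to make the error at most $10^{-4}$. Use the vector values $\mathbf n+v_i\mathbf e$, which have norm at most $3$. The original frame gives the first row of the table, the rotated frame gives the second, and full covariances give the third.

**Lower bounds.** Project the values onto $\mathbf e$. Take $F_0$ to be a rescaled $f_\xi$ with $h=C\sqrt\nu$, where $C$ is large enough for $F_0$ to be admissible. Theorem 3 applies with $\Lambda=O(\log(1/\nu))$. Together with (7), it gives the first row, and with $T=\infty$ it gives the third.

For the second row, take the cube of side $1/2$ that is concentric with $\Omega$ and has edges along the rotated frame and the time axis. This cube lies in $\Omega$. Rescale it to unit size and shift $F_0$ accordingly.

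On each slice parallel to $\mathbf n$ and the time axis, a Gaussian without space–time coupling is axes-aligned with amplitude at most $1$. The target is the same on all these slices. Apply Theorem 3 with $q=s=2$ and integrate (7) over the slices. Whenever (2) holds, the $L^1(\Omega)$ error is at least $1/320-10^{-4}>10^{-3}$. ∎

### A.6 Proof of Proposition 1

For $N<2^r$, one Gaussian with value $0$ suffices. Otherwise let $n\ge1$ be the largest integer with $(n+1)^r\le N$. Use the covariance $qI$ and the centers $P^\top\gamma$ for $\gamma\in n^{-1}\{0,\dots,n\}^r$. The center $0$ alone gives depth at most $1/2$.

With $y=Px$, the factor $e^{-|x|^2/(2q)}$ cancels from (1). Hence $\hat v=\mathcal A(y)/\mathcal D(y)$, where

$$\mathcal D(y)=(n+1)^{-r}\sum_\gamma e^{-|\gamma|^2/(2q)}e^{\gamma\cdot y/q}.$$

By choosing the values, we can make $\mathcal A$ any polynomial of degree at most $n$ in each of the variables $t_k=qn\,(e^{y_k/(qn)}-1)$.

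On $[-\sqrt q,\sqrt q]^r$, the function $\mathcal D$ is bounded below and has bounded derivatives of each order, uniformly in $n$. The maps $y_k\mapsto t_k$ and their inverses also have uniformly bounded derivatives of each order. So $f\mathcal D$, as a function of $t$, has uniformly bounded $C^\beta$ norm on a box of bounded size.

Jackson's theorem states that such a function is uniformly within $Cn^{-\beta}$ of a polynomial of degree at most $n$ in each variable. Take this polynomial as $\mathcal A$ and divide by $\mathcal D$. ∎

## B. Limitations and future work

- **The bounds are asymptotic and worst-case.** The hard profile depends on $N$, $T$ and $B$. The logarithmic powers are large, so the theorems do not predict errors at the sizes used in the PINGS-X experiments.
- **The lower bound concerns the smooth formula (1).** It does not cover systems that deliberately exploit the discontinuities created by a hard cutoff.
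- **The constructions establish existence.** We do not show that gradient descent finds them, that merging preserves them, or that their PDE residual is small.
- **Two cases remain open.** These are the exact rate when $\log B$ is a small power of $N$, and the corresponding law for curved vessels.
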